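# Label-Balanced Federated Edge Learning with Streaming Data: A Tight Balance–Staleness Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge learning (FEEL) with streaming data, only $\zeta$ of $K$ devices are scheduled per iteration, so the data exploited by the server lag behind the data that have arrived. A scheduler should keep the exploited data both fresh and representative. We show that these goals conflict when local label distributions vary over time, even if the global distribution never changes. Let $n=K/\zeta$, and let $m$ be the number of labels. Among deterministic schedulers that visit every device at least once in every $W$ iterations, the smallest worst-case label imbalance is
$$\Theta\big(KW(1-1/n)^W+mn\ln(eK/m)\big),$$
with absolute constants. Thus, optimal balance requires a deadline of coupon-collector order. We also show that any such scheduler whose imbalance is of smaller order than that of round robin must asymptotically double the mean age of the data. An explicit online algorithm attains both limits while keeping participation nearly uniform. Finally, we show that the imbalance governs the worst-case error of one-pass federated averaging.

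## I. Introduction

Federated learning (FL) trains a model on data that stay at the devices [1]. At the wireless edge, bandwidth and energy allow only a few devices to take part in each iteration. The scheduling rule therefore decides which data the model has seen at any given time.

Two design principles are common. Class-balanced scheduling selects devices whose labels complement each other [2], [3]. Age-based scheduling favors the devices that have waited longest [4], [5], and in its pure form is round robin. The first aims at representative data and the second at fresh data.

**Table I.** Staleness and imbalance under a fixed global label distribution, for even $n=K/\zeta$ and $m=o(K)$ labels. The first three rows are derived in Sec. VI.

| Scheduler | Local distributions | Deadline | Mean age | Worst-case imbalance |
|---|---|---|---|---|
| Round robin, ordered as in [7] | fixed | $n$ | $(n-1)/2$ | $O(mn)$ |
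| Round robin, any order | time-varying | $n$ | $(n-1)/2$ | $\Theta(Kn)$ |
| Uniformly random | either | none | $n-1$ | $\Omega(n\sqrt K)$ (root mean square) |
| **This work** | time-varying | $\lceil n\ln(eK/m)\rceil$ | $n-1+o(n)$ | $\Theta(mn\ln(eK/m))$ |

### A. Motivation and Related Work

Hu, Chen and Larsson [6] study FEEL in which the labels arriving at each device change over time. Their scheduler compares new arrivals with the *exploited data*, the union of the local datasets as they stood when each device was last scheduled. They argue that the exploited data should resemble the entire data [6, Remark 5], and they suggest scheduling label-balanced groups late in training. This leads to our question: *how closely can the exploited data be made to resemble the entire data, and how stale must they become in exchange?*

For fixed local distributions there is no conflict. One can order the devices by the Steinitz lemma [7] and cycle through them. Similar orderings are used in stochastic gradient methods [8]. In the online Steinitz problem [9], vectors are revealed one at a time, but each is fixed once revealed. In our problem, the vector of every waiting device keeps changing.

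Cup games [10], [11] do have changing loads. There the loads are nonnegative scalars and the objective is the largest load, whereas we control a vector sum through cancellation. The balance guarantee in [3] compares one round of selection on static data with random selection. Recent work on streaming data bounds the tracking error when every agent updates in every step [12], [13], or decides which samples to admit and retain [14]. To our knowledge, no earlier work bounds the imbalance of the exploited data for time-varying streams, or shows that balance costs staleness.

### B. Novelty and Contributions

- We determine the optimal worst-case imbalance of deterministic scheduling, up to absolute constants, jointly in $K$, $\zeta$, $m$ and the deadline $W$.
- We show that balance forces the mean age of uniformly random scheduling, which is twice that of round robin.
- We give an online scheduler that attains both limits. For a fixed number of labels, it improves the imbalance of random scheduling from order $n\sqrt K$ to order $n\ln K$, on every stream and at every iteration.

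The scheduler keeps fractional weights and rounds all but a few of them. This idea comes from [7], [15] and from the cube method of survey sampling [16]. Guiding a rounding by a concave potential follows [17], and controlling sums by the variances of individual coordinates is related to [18]. Our converse borrows from cup games the idea of loading the devices that have not yet been visited. The new ingredients are a potential that controls all waiting times over an infinite horizon, and a stream that forces the exact decay rate of random sampling.

### C. Paper Organization

Secs. II and III give the model and the problem. Sec. IV describes the algorithm, Sec. V states the results, and Sec. VI treats baseline schemes. Sec. VII concludes. Proofs of the theorems are in the Appendix.

## II. System Model

There are $K$ devices and $m$ labels, with $2\le m\le K$. In iteration $t=1,2,\ldots$, the server schedules a set $\Pi(t)$ of at most $\zeta\le K/2$ devices. We write
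$$n=K/\zeta,\qquad p=1/n,\qquad q=1-p .$$
All devices are available in every iteration, and all scheduled updates are delivered.

### A. Data Model

At the start of iteration $t$, device $k$ receives a batch with label histogram $\mathbf b_k(t)\in\mathbb R^m_{\ge0}$, normalized so that $\|\mathbf b_k(t)\|_1\le1$. Real entries model batches with many samples. As in [6], the server knows these histograms before choosing $\Pi(t)$.

Let $\hat t_k\le t$ be the last iteration in which device $k$ was scheduled, or $0$ if there is none. At the end of iteration $t$, the histograms of the *backlog* of device $k$, of the entire data, and of the exploited data are
$$\mathbf u_k(t)=\sum_{\hat t_k<\tau\le t}\mathbf b_k(\tau),\qquad \mathbf S(t)=\sum_{\tau\le t}\sum_k\mathbf b_k(\tau),\qquad \mathbf X(t)=\mathbf S(t)-\sum_k\mathbf u_k(t).$$

A stream is *globally stationary* if every $\sum_k\mathbf b_k(t)$ is a multiple of one probability vector $\boldsymbol\pi$. The local histograms are otherwise arbitrary.

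### B. Staleness Model

The age of device $k$ is $A_k(t)=t-\hat t_k$, and the mean age is $\bar A(t)=\frac1K\sum_kA_k(t)$. A scheduler has *deadline* $W$ if it schedules every device at least once in every $W$ consecutive iterations. This is possible exactly for integers $W\ge n$.

## III. Joint Balance and Staleness Management

On a globally stationary stream, the entire data always have label distribution $\boldsymbol\pi$. Any deviation in the exploited data is caused by scheduling. We define
$$\mathbf d(t)=\mathbf X(t)-\|\mathbf X(t)\|_1\,\boldsymbol\pi$$
and call $\|\mathbf d(t)\|_1$ the *imbalance*. For uniform $\boldsymbol\pi$, the vector $\mathbf d(t)$ is the feature vector of the exploited data in [6], multiplied by $\|\mathbf X(t)\|_1/m$.

A deterministic scheduler chooses $\Pi(t)$ as a function of the histograms seen so far. Over such schedulers, we consider
$$\text{(P0)}\qquad\text{minimize}\quad\sup_{\text{streams}}\ \sup_{t\ge1}\ \|\mathbf d(t)\|_1\qquad\text{subject to deadline }W,$$
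where the streams are globally stationary. We denote the optimal value by $D^*(W)$.

## IV. Balanced Scheduling Algorithm

If the server could collect a fraction $p$ of every backlog in every iteration, the imbalance would be zero. The algorithm imitates this process. It keeps a weight $\lambda_k\in[0,1]$ for each device, shrinks all weights by the factor $q$, and then rounds them without changing $\sum_k\lambda_k\mathbf u_k$. Only devices of weight zero are scheduled. We set
$$h=\lceil n\rceil,\qquad J=\lfloor W/h\rfloor-1,\qquad \kappa=q^h,\qquad r=m+4 .$$

### A. Rounding Phase: Determine the Weights

Each device has a *due time*, by which it must be scheduled. A device that reaches its due time is scheduled regardless of its labels, so the rounding must keep such devices rare.

For $j\ge0$, let the *cohort* $\mathcal C_j$ consist of the devices whose current due time lies in $(W+(j-1)h,\,W+jh]$. It gains no members after iteration $jh$. Let $M_j=\sum_{k\in\mathcal C_j}\lambda_k$. At the end of iteration $jh$ (initially, for $j=0$), we set a target $\bar M_j$ equal to $M_j$. From then on, the target shrinks with the weights. Define
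$$H_j=(M_j-\bar M_j)^2-r\sum_{k\in\mathcal C_j}\lambda_k^2,$$
with $H_j=0$ for $j<0$. In iterations $ih<t\le(i+1)h$, the rounding is guided by the potential
$$\Psi=\sum_{l=0}^{J-1}\omega_lH_{i-l},\qquad \omega_l=\kappa^{-3l/2}. \tag{1}$$

### B. Scheduling Phase: Determine $\Pi(t)$

The server schedules devices of weight zero, giving priority to those that are due. A virtual queue $Q_k$ accumulates the rounding error of device $k$ and prevents it from being used too often.

**Algorithm 1** (Balanced scheduling with deadline $W$)

Initialize $\lambda_k=1$, $Q_k=A_k=0$ and $\mathbf u_k=\mathbf 0$. Assign due times in $\{W-h+1,\ldots,W\}$, with at most $\zeta$ devices per value. In iteration $t$:

1. Add $\mathbf b_k(t)$ to $\mathbf u_k$ and $1$ to $A_k$, for all $k$.
2. Set $\lambda_k=0$ for every device due at $t$.
3. Multiply all weights and targets by $q$.
4. While at least $r$ weights lie in $(0,1)$, choose $r$ of them and a nonzero vector $\mathbf z$ supported on them such that
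$$\sum_kz_k\,(1,A_k,Q_k,\mathbf u_k)=\mathbf 0 .$$
Move $\boldsymbol\lambda$ to the endpoint of the segment $(\boldsymbol\lambda+\mathbb R\mathbf z)\cap[0,1]^K$ with the smaller value of $\Psi$.
5. Add to each $Q_k$ the net decrease of $\lambda_k$ in Step 4.
6. Schedule $\zeta$ devices of weight zero, or all of them if there are fewer, including those due at $t$. For each, set $\lambda_k=1$, $A_k=0$ and $\mathbf u_k=\mathbf 0$, and set its due time to $t+W$.

All free choices follow a fixed rule.

**Remark 1.** The vector $\mathbf z$ exists because there are $r-1$ equations in $r$ unknowns. Each move makes another weight integral, so Step 4 ends within $K$ moves. At most $\zeta$ devices ever share a due time. Hence Step 6 is feasible and the deadline is met.

## V. Performance Analysis

### A. Balance and Staleness Results

The first result does not need global stationarity. It shows that the exploited data stay close to a fixed average of past global datasets, however the samples are placed among the devices.

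**Theorem 1.** *Let $W\ge n$ and $B=2304\,W(Kq^W+m)$. On every stream, Algorithm 1 satisfies, for all $t$ and $k$,*
$$\Big\|\mathbf X(t)-\sum_{j=0}^{t-1}pq^j\,\mathbf S(t-j)\Big\|_1\le B, \tag{2}$$
$$\bar A(t)\le n-1+B/K, \tag{3}$$
$$\sum_{\tau\le t}\mathbf 1\{k\in\Pi(\tau)\}\le(p+1/W)\,t+1+\sqrt{Kt}. \tag{4}$$

The proof is in Appendix A. By (4), if one participation costs device $k$ at most $E_k$, its long-term average energy is at most $(p+1/W)E_k$. The corresponding bound for round robin is $pE_k$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every integer $W\ge n$,*
$$c\le\frac{D^*(W)}{KWq^W+mn\ln(eK/m)}\le C .$$
*Algorithm 1, run with deadline $\min\{W,\lceil n\ln(eK/m)\rceil\}$, attains the upper bound. The lower bound is reached within the first $W$ iterations, on a stream with uniform $\boldsymbol\pi$ and batches of size one.*

The proof is in Appendices B and C.

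**Remark 2.** Let $R\ge e$, and suppose that $Kn/R\ge2Cmn\ln(eK/m)$. With $w=W\ln(1/q)$, the term $KWq^W$ is of order $Kn\,we^{-w}$. The smallest deadline that permits imbalance $Kn/R$ is therefore
$$W=\frac{\ln R+\ln\ln R+O(1)}{\ln(1/q)}.$$
In particular, a deadline of any fixed number of round-robin cycles improves on the worst case of round robin by only a constant factor.

The next result assumes no deadline.

**Theorem 3.** *Suppose that a deterministic scheduler has imbalance at most $D>0$ on every globally stationary stream. Then, on some such stream,*
$$\liminf_{t\to\infty}\bar A(t)\ge n-1-32\,n\sqrt{D/(Kn)} .$$

The proof is in Appendix D.

**Remark 3.** Imbalance $o(Kn)$ thus forces mean age at least $n-1-o(n)$, compared with $(n-1)/2$ for round robin. By (3), Algorithm 1 with $W=\lceil n\ln(eK/m)\rceil$ attains this value when $m=o(K)$. The price of balance in mean age is therefore asymptotically a factor of exactly two.

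### B. Convergence Results

We now relate the imbalance to learning, in a model where all heterogeneity comes from the labels.

**Assumption 1** (Label skew). Every sample with label $i$ has loss $\ell_i(\boldsymbol\theta)$, which is twice continuously differentiable, $\mu$-strongly convex and $L$-smooth.

On a globally stationary stream, the global optimizer is $\boldsymbol\theta^*=\arg\min\sum_i\pi_i\ell_i$. Let $G=\max_i\|\nabla\ell_i(\boldsymbol\theta^*)\|_2$. In *one-pass federated averaging*, each scheduled device takes a gradient step on its backlog, weighted by the size of that backlog:
$$\boldsymbol\theta(t+1)=\boldsymbol\theta(t)-\frac\alpha K\sum_{i=1}^m\big[X_i(t)-X_i(t-1)\big]\nabla\ell_i(\boldsymbol\theta(t)). \tag{5}$$

**Theorem 4.** *Let Assumption 1 hold, let the stream be globally stationary, let the schedule have deadline $W$, and let $\alpha\le1/(LW)$.*

*(a) If the imbalance never exceeds $D$, then*
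$$\|\boldsymbol\theta(t+1)-\boldsymbol\theta^*\|_2\le e^{-\mu\alpha\|\mathbf X(t)\|_1/K}\|\boldsymbol\theta(1)-\boldsymbol\theta^*\|_2+\Big(1+\frac L\mu\Big)\frac{\alpha GD}K .$$

*(b) For every $t\le W$, there are scalar quadratic losses with $L=\mu$ and $G>0$ such that, starting from $\theta(1)=\theta^*$,*
$$\max_{\tau\le t+1}|\theta(\tau)-\theta^*|\ge\frac{\alpha G\|\mathbf d(t)\|_1}{4K}.$$

The proof is in Appendix E.

**Remark 4.** Under the best deterministic scheduler, the worst-case deviation of (5), started at the optimizer, is thus $\alpha GD^*(W)/K$, up to constants and the condition number. It vanishes with $\alpha$. The bound in [6, Theorem 1], which concerns arbitrary scheduling and training on all accumulated local data, retains a heterogeneity term as $\alpha\to0$.

## VI. Comparison with Baseline Schemes

In this section, $n$ is an even integer. Round robin has deadline $n$ and, after its first cycle, mean age $(n-1)/2$.

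### A. Round Robin

Suppose first that $\mathbf b_k(t)=\mathbf b_k$ for all $t$. The vectors $\mathbf w_k=\mathbf b_k-\|\mathbf b_k\|_1\boldsymbol\pi$ sum to zero and have $\ell_1$ norm at most $2$. By [7], a zero-sum family in the unit ball of any norm on $\mathbb R^m$ can be ordered so that all partial sums have norm at most $m$. Cycle through the devices in such an order. Each set $\{k:A_k\ge j\}$ is then a cyclic interval, so
$$\|\mathbf d(t)\|_1=\Big\|\sum_{j=1}^{n-1}\sum_{k:A_k\ge j}\mathbf w_k\Big\|_1\le4mn .$$

For time-varying batches, Theorem 2 with $W=n$ gives imbalance $\Omega(Kn)$ for every order, even one chosen online. This matches the bound $\|\mathbf d(t)\|_1\le2\sum_kA_k(t)\le Kn$. The tradeoff is therefore caused by variation over time.

### B. Random Scheduling

Let $\Pi(t)$ be independent and uniform among sets of size $\zeta$. Each age tends to a geometric variable with mean $n-1$ and variance $n(n-1)$.

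Give half of the devices unit batches of one label ($\sigma_k=1$), and the other half unit batches of a second label ($\sigma_k=-1$). Then $\|\mathbf d(t)\|_1=|\sum_k\sigma_kA_k(t)|$. For $i,j\le t$, we have $\Pr(A_1\ge i,A_2\ge j)\le q^{i+j}$, so the ages have nonpositive covariance. Hence
$$\mathbb E\|\mathbf d(t)\|_1^2=K\big[\operatorname{Var}A_1-\operatorname{Cov}(A_1,A_2)\big]\ge K\operatorname{Var}A_1\longrightarrow Kn(n-1).$$

## VII. Conclusions

We determined how representative the exploited data of a streaming FEEL system can be under a given deadline. A deterministic scheduler that keeps these data balanced must accept the staleness of random scheduling, in both the longest wait and the mean age. At that staleness, rounding achieves much better balance than random scheduling does.

Our constants are far from optimal, so the results describe scaling rather than performance in small networks. The converse proofs also apply to randomized schedulers when arrivals can react to past decisions. We have not determined the tradeoff for randomized schedulers facing a stream fixed in advance, or for intermittently available devices.

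## Appendix

### A. Proof of Theorem 1

Since $n\ge2$, we have $1/8\le q^{n+1}\le\kappa\le1/e$. We use the following lemma, proved below.

**Lemma 1.** *The total weight removed in Step 2 from any one cohort is at most $256Kq^W+3r$.*

Let $\phi_t$ be the weight removed in Step 2 of iteration $t$. Set $Y_0=0$ and $Y_t=q(Y_{t-1}+\phi_t)$. Successive cohorts are due in successive windows of $h$ iterations. Since $1+1/(1-\kappa)<3$, Lemma 1 gives
$$Y_t\le Y:=768Kq^W+9r .$$

Let $Z_t=\sum_k(1-\lambda_k)$ at the end of iteration $t$. After Step 3, this sum equals $\zeta+q(Z_{t-1}+\phi_t)$, and Step 4 preserves it. If Step 6 schedules $\zeta$ devices, then $Z_t=q(Z_{t-1}+\phi_t)$. Otherwise no zero weight remains, and $Z_t<r$. By induction, $Z_t\le r+Y_t\le r+Y$.

Next, let $\mathbf V_t=\sum_k\lambda_k\mathbf u_k$ at the end of iteration $t$, and define
$$\bar{\mathbf V}_0=\mathbf 0,\qquad\bar{\mathbf V}_t=q\Big(\bar{\mathbf V}_{t-1}+\sum_k\mathbf b_k(t)\Big).$$
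The steps affect $\sum_k\lambda_k\mathbf u_k$ as follows:

- Step 1 adds $\sum_k\mathbf b_k(t)$, up to an error of norm at most $Z_{t-1}$.
- Step 2 removes a vector of norm at most $W\phi_t$, because $\|\mathbf u_k\|_1\le W$.
- Step 3 multiplies it by $q$, and Steps 4–6 leave it unchanged.

Thus
$$\|\mathbf V_t-\bar{\mathbf V}_t\|_1\le q\big(\|\mathbf V_{t-1}-\bar{\mathbf V}_{t-1}\|_1+Z_{t-1}+W\phi_t\big),$$
which gives $\|\mathbf V_t-\bar{\mathbf V}_t\|_1\le(n-1)(r+Y)+WY$. Also, $\|\sum_k\mathbf u_k(t)-\mathbf V_t\|_1\le WZ_t$. Since $r\le3m$,
$$\Big\|\sum_k\mathbf u_k(t)-\bar{\mathbf V}_t\Big\|_1\le3W(r+Y)\le B .$$
Comparing the coefficients of each batch shows that $\mathbf S(t)-\bar{\mathbf V}_t=\sum_{j<t}pq^j\mathbf S(t-j)$. This proves (2).

The age $A_k$ is the backlog of a scalar stream identically equal to one, and Step 4 preserves $\sum_k\lambda_kA_k$. The same argument gives $\sum_kA_k(t)\le K\sum_{j=1}^tq^j+B$, which implies (3).

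For (4), let $\boldsymbol\xi(t)\in[-1,1]^K$ be the net decrease of $\boldsymbol\lambda$ in Step 4. It is orthogonal to $\mathbf Q(t-1)$ by the choice of $\mathbf z$. Therefore $\|\mathbf Q(t)\|_2^2=\sum_{\tau\le t}\|\boldsymbol\xi(\tau)\|_2^2\le Kt$.

Each participation raises $\lambda_k$ by one, and $\lambda_k$ starts at its maximum. The number of participations is thus at most the total net decrease in Steps 2, 3 and 4. These steps contribute at most $t/W+1$, $pt$ and $Q_k(t)\le\sqrt{Kt}$, respectively. ∎

#### 1) Proof of Lemma 1

We first show that each iteration in $(ih,(i+1)h]$ takes $\Psi$ to at most $q^2\Psi$.

No member of $\mathcal C_j$ is due by iteration $(j+J)h$, because $(j+J)h\le W+(j-1)h$. Hence Step 2 does not touch the cohorts in (1). Step 3 multiplies $\Psi$ by $q^2$. Along a direction $\mathbf z$ with at most $r$ nonzero entries, the second derivative of $H_j$ is
$$2\Big(\sum_{k\in\mathcal C_j}z_k\Big)^2-2r\sum_{k\in\mathcal C_j}z_k^2\le0$$
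by the Cauchy–Schwarz inequality. So $\Psi$ is concave on each segment in Step 4, and the better endpoint does not increase it. Step 6 only removes members of weight zero from these cohorts. This proves the claim.

At the end of iteration $ih$, we have $\bar M_{i-l}\le K\kappa^l$. Put $\sigma_l=rK\kappa^l+r^2/4$. Since $\lambda_k^2\le\lambda_k$, completing the square gives
$$H_{i-l}\ge(M_{i-l}-\bar M_{i-l}-r/2)^2-\sigma_l\qquad(l\le i). \tag{6}$$
In particular $H_{i-l}\ge-\sigma_l$, which also holds for $l>i$.

Let $\Phi_i=\sum_{l=0}^J\omega_lH_{i-l}$ at the end of iteration $ih$. Each $H_j$ is nonpositive when its target is set. Therefore $\Phi_0\le0$ and
$$\Phi_{i+1}\le\kappa^{-3/2}\kappa^2\,(\Phi_i-\omega_JH_{i-J})\le\sqrt\kappa\,(\Phi_i+\omega_J\sigma_J).$$
It follows that $\Phi_i\le\omega_J\sigma_J\sqrt\kappa/(1-\sqrt\kappa)$ for all $i$.

Fix $j\ge0$ and take $i=j+J$. For $l\le J$, we have $\omega_l\sigma_l\le\kappa^{(J-l)/2}\omega_J\sigma_J$. Together with (6), this yields
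$$\omega_J(M_j-\bar M_j-r/2)^2\le\Phi_i+\sum_{l=0}^J\omega_l\sigma_l\le\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\,\omega_J\sigma_J\le9\,\omega_J\sigma_J .$$
Since $\sigma_J\le(K\kappa^J+r/2)^2$, we obtain $M_j\le4K\kappa^J+2r$ at the end of iteration $(j+J)h$.

At that moment, fewer than $r$ weights are fractional. So at most $4K\kappa^J+3r$ members of $\mathcal C_j$ have positive weight. None has been due yet, and a zero weight stays zero until its device is scheduled. This number therefore bounds the weight removed from $\mathcal C_j$. Finally, $hJ>W-2h$ gives $\kappa^J\le64q^W$. ∎

### B. A Family of Hard Streams

The streams below place an excess of some labels at chosen devices, and spread the matching deficit almost evenly over all devices. One iteration can collect at most about a fraction $p$ of the deficit. A balanced scheduler can then collect the excess no faster.

Let $m'=\lfloor m/2\rfloor\ge m/3$ and $\nu\in\{1,m'\}$. Split the first $m'$ labels into $\nu$ equal groups. Let the columns of $\mathbf E\in\mathbb R^{m\times\nu}$ be the uniform distributions on these groups. With $\boldsymbol\pi$ uniform on all labels, we use batches
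$$\mathbf b_k(t)=\mathbf E\mathbf v_k(t)+\big(1-\mathbf 1^{\mathsf T}\mathbf v_k(t)\big)\boldsymbol\pi .$$

Fix $\eta\in(0,1/3]$ and $\vartheta\in\{0,1/2\}$. In iteration $t$, we choose *deposits* $\mathbf f_k(t)\in\mathbb R^\nu_{\ge0}$ as functions of the past, and write $\mathbf F_t=\sum_k\mathbf f_k(t)$. The uncollected deficit is $\mathbf N_t$, and $\beta_k$ is the share of it held by device $k$. Start from $\mathbf N_0=\mathbf 0$, $c_0=1$ and $\beta_k(1)=\beta_k^+(0)=1/K$, and set
$$\mathbf v_k(t)=\mathbf f_k(t)-\beta_k(t)\mathbf F_t-\big(\beta_k(t)-\beta_k^+(t-1)\big)\mathbf N_{t-1}. \tag{7}$$
After $\Pi(t)$ is chosen, define
$$\rho_t=\sum_{k\in\Pi(t)}\beta_k(t),\qquad c_t=(1-\rho_t)c_{t-1},\qquad\mathbf N_t=(1-\rho_t)(\mathbf N_{t-1}+\mathbf F_t),$$
$$\beta_k^+(t)=\frac{\mathbf 1\{k\notin\Pi(t)\}\,\beta_k(t)}{1-\rho_t},\qquad\beta_k(t+1)=(1-\gamma_t)\beta_k^+(t)+\frac{\gamma_t}K,$$
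where
$$\eta_t=\eta\,c_{t-1}^{\vartheta},\qquad1-\gamma_t=\frac{\eta_{t+1}(1-\rho_t)}{\eta_t+\rho_t}.$$

Both sets of shares sum to one, so $\sum_k\mathbf v_k(t)=\mathbf 0$ and $\sum_k\mathbf b_k(t)=K\boldsymbol\pi$. The entries of each batch sum to one. We call an iteration *valid* if all its batches are nonnegative. Any valid prefix extends to a globally stationary stream by taking $\mathbf b_k=\boldsymbol\pi$ afterward. Against a deterministic scheduler, the construction yields one fixed stream.

**Lemma 2.** *The construction has the following properties.*

*(a) $\rho_t\le p(1+\eta_t)\le4p/3\le2/3$.*

*(b) Iteration $t$ is valid if, for all $k$,*
$$\|\mathbf f_k(t)\|_1\le\frac14,\qquad\|\mathbf F_t\|_\infty\le\frac K{16\nu},\qquad\|\mathbf N_{t-1}\|_\infty\le\frac{\eta_tKn}{108\nu}. \tag{8}$$

*(c) On a valid prefix, $\|\mathbf d(t)\|_1\ge\|\mathbf s_t\|_1$, where*
$$\mathbf s_t=\sum_k\sum_{\hat t_k<\tau\le t}\mathbf f_k(\tau)-\mathbf N_t .$$

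#### 1) Proof of Lemma 2

(a) Suppose that $K\beta_k(t)\le1+\eta_t$ for all $k$, as holds at $t=1$. This gives the bound on $\rho_t$. Moreover, $\gamma_t\in[0,1]$ and
$$K\beta_k(t+1)-1=(1-\gamma_t)\big(K\beta_k^+(t)-1\big)\le(1-\gamma_t)\frac{\eta_t+\rho_t}{1-\rho_t}=\eta_{t+1},$$
which completes the induction.

(b) By the proof of (a), $\beta_k(t)\le4/(3K)$ and $\beta_k^+(t)\le4/K$. Since $1-\gamma_t\ge(1-2\rho_t)/(1+\rho_t/\eta_t)$,
$$\gamma_t\le2\rho_t+\rho_t/\eta_t\le3p/\eta_{t+1}.$$
Hence $|\beta_k(t)-\beta_k^+(t-1)|\le9/(Kn\eta_t)$. Under (8), each of the last two terms of (7) has entries of magnitude at most $1/(12\nu)$. The entries of $\mathbf E\mathbf v_k(t)$ are therefore at least $-1/(6m')\ge-1/(2m)$. Also, $1-\mathbf 1^{\mathsf T}\mathbf v_k(t)\ge1-\frac14-\frac16>\frac12$. So $\mathbf b_k(t)\ge\mathbf 0$.

(c) Induction on (7) gives
$$\sum_{\hat t_k<\tau\le t}\big(\mathbf v_k(\tau)-\mathbf f_k(\tau)\big)=-\beta_k^+(t)\mathbf N_t .$$
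Summing over $k$, we get $\mathbf d(t)=-\mathbf E\mathbf s_t+(\mathbf 1^{\mathsf T}\mathbf s_t)\boldsymbol\pi$. The vector $\mathbf E\mathbf s_t$ has norm $\|\mathbf s_t\|_1$ and is supported on at most half of the labels. Adding a constant vector to it cannot reduce its $\ell_1$ norm. ∎

### C. Proof of Theorem 2

*Upper bound.* On a globally stationary stream, the average in (2) is a multiple of $\boldsymbol\pi$, so $\|\mathbf d(t)\|_1\le2B$. Let $W_1=\lceil n\ln(eK/m)\rceil$. If $W<W_1$, then
$$W(Kq^W+m)\le KWq^W+mn\ln(eK/m).$$
Otherwise we run the algorithm with deadline $W_1$. Then $Kq^{W_1}\le m$, and $W_1(Kq^{W_1}+m)\le3mn\ln(eK/m)$.

*Lower bound.* We use Appendix B with $\eta=1/3$. Assign the devices to $\nu$ types as evenly as possible. Since $K\ge2\nu$, each type has at most $3K/(2\nu)$ devices. Let $\mathbf x_t\in\mathbb Z^\nu_{\ge0}$ count, by type, the devices not scheduled in iterations $1,\ldots,t$. The deadline forces $\mathbf x_W=\mathbf 0$.

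Set $\epsilon=10^{-4}$, $t_0=\lceil n/4\rceil$, $y_t=\ln(1/c_t)$ and
$$a_0=0,\qquad a_t=\epsilon n\big(\min\{t/t_0,1\}+y_{t-1}\big),\qquad\Delta_t=a_t-a_{t-1}.$$
In iteration $t$, each device not yet scheduled receives deposit $\Delta_t$ in the coordinate of its type. All other deposits are zero. Then
$$\mathbf s_t=a_t\mathbf x_t-\mathbf N_t,\qquad\mathbf N_t=c_t\sum_{\tau\le t}\Delta_\tau\frac{\mathbf x_{\tau-1}}{c_{\tau-1}}. \tag{9}$$

By Lemma 2(a), $y_t-y_{t-1}\le\min\{4p,\ln3\}$. Hence $\Delta_t\le8\epsilon$, and the first two conditions in (8) always hold. Also, (9) gives
$$\|\mathbf N_t\|_\infty\le\frac{3K}{2\nu}\,\epsilon n\Big(1+3\int_0^{y_t}e^{y-y_t}\,dy\Big)\le\frac{6\epsilon Kn}\nu. \tag{10}$$
For $t<t_0$, we have $t<n/4$, and therefore
$$c_t\ge2/3,\qquad\|\mathbf x_t\|_1\ge3K/4. \tag{11}$$
Let $\psi(x)=x\ln(e/x)$. On $(0,1]$, this function is increasing and at most $\frac43\sqrt x$. For $t\ge t_0$,
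$$\tfrac13\epsilon n\,\psi(c_{t-1})\le a_tc_t\le\epsilon n\,\psi(c_t). \tag{12}$$

**Lemma 3.** *Suppose that, through iteration $t\ge t_0$, the stream is valid and the imbalance is at most $D$. Then*

*(a) $\|\mathbf N_t\|_1\le\frac94Ka_tc_t+3D$;*

*(b) if $\mathbf x_t=\mathbf 0$ or $c_t\le\nu/(5K)$, then $D\ge\frac3{16}Ka_tc_t$.*

We apply this lemma twice, once for each term of the theorem.

*The term $mn\ln(eK/m)$.* Take $\nu=m'$ and $\vartheta=0$. By (10), every iteration is valid. Let $T\le W$ be the first $t\ge t_0$ that satisfies the condition in Lemma 3(b). Then $c_{T-1}>\nu/(5K)$, by minimality or by (11). By (12), the largest imbalance up to iteration $T$ is at least
$$\frac\epsilon{16}Kn\,\psi\Big(\frac\nu{5K}\Big)\ge\frac\epsilon{240}\,mn\ln(eK/m).$$

*The term $KWq^W$.* Take $\nu=1$ and $\vartheta=1/2$. Lemma 2(a) gives $\rho_t-p\le\rho_t\eta_t$. Also, $\eta_t-\eta_{t+1}\ge\rho_t\eta_t/2$. Thus
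$$\ln\frac q{1-\rho_t}\le\frac{\rho_t-p}{1-\rho_t}\le3\rho_t\eta_t\le6(\eta_t-\eta_{t+1}).$$
Summing gives $c_t\ge e^{-2}q^t$. Since $n\ln(1/q)\ge1$, it follows from (12) that
$$D_1:=\frac\epsilon{16e^2}KWq^W\le\frac3{16}Ka_tc_t\qquad(t_0\le t\le W). \tag{13}$$

Suppose that the stream is valid through some $t<W$, with imbalance below $D_1$ so far. If $t<t_0$, then (10) and (11) give $N_t\le8\epsilon Kn\sqrt{c_t}$. If $t\ge t_0$, then Lemma 3(a), (12) and (13) give
$$N_t\le3Ka_tc_t\le4\epsilon Kn\sqrt{c_t}.$$
In both cases $N_t\le\eta_{t+1}Kn/108$, so iteration $t+1$ is valid.

The construction therefore remains valid until the imbalance reaches $D_1$ or iteration $W$ is completed. In the latter case, Lemma 3(b) at $t=W$ and (13) show that the imbalance has also reached $D_1$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

#### 1) Proof of Lemma 3

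Define $\mathbf g_t=\mathbf N_t/(a_tc_t)$. By (9), it is a convex combination of the vectors $\mathbf x_\tau/c_\tau$ with $\tau<t$. Hence (11) gives
$$\|\mathbf g_{t_0}\|_1\ge\frac{3K}4,\qquad\|\mathbf g_{t_0}\|_\infty\le\frac{9K}{4\nu}. \tag{14}$$

For $\tau>t_0$, (9) implies
$$a_\tau\mathbf g_\tau=a_{\tau-1}\mathbf g_{\tau-1}+\Delta_\tau\frac{\mathbf x_{\tau-1}}{c_{\tau-1}},\qquad\frac{\mathbf x_{\tau-1}}{c_{\tau-1}}=\mathbf g_{\tau-1}+\frac{\mathbf s_{\tau-1}}{a_{\tau-1}c_{\tau-1}}.$$
Combining these identities,
$$\mathbf g_\tau-\mathbf g_{\tau-1}=\Big(\frac1{a_{\tau-1}}-\frac1{a_\tau}\Big)\frac{\mathbf s_{\tau-1}}{c_{\tau-1}}=\frac{\mathbf s_{\tau-1}}{\epsilon n}\int_{y_{\tau-2}}^{y_{\tau-1}}\frac{e^{y_{\tau-1}}}{(1+y)^2}\,dy .$$
On the interval of integration, $e^{y_{\tau-1}}\le3e^y$. By Lemma 2(c), $\|\mathbf s_{\tau-1}\|_1\le D$.

For all $u\ge0$, we have
$$\int_0^u\frac{e^y}{(1+y)^2}\,dy\le\frac{e^u}{1+u}.$$
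Indeed, the right side is at least $1$, the integrand is at most $1$ on $[0,1]$, and for $y\ge1$ the integrand is at most the derivative of $e^y/(1+y)$.

Summing over $\tau$ now gives $\|\mathbf g_t-\mathbf g_{t_0}\|_1\le3D/(a_tc_{t-1})$. Consequently,
$$\|\mathbf N_t-a_tc_t\mathbf g_{t_0}\|_1\le3D,\qquad a_t\|\mathbf x_t-c_t\mathbf g_{t_0}\|_1\le4D .$$
The first inequality and (14) prove (a).

In (b), either $\mathbf x_t=\mathbf 0$, or all entries of $c_t\mathbf g_{t_0}$ lie in $[0,1/2]$. Since $\mathbf x_t$ is integral, both cases give
$$\|\mathbf x_t-c_t\mathbf g_{t_0}\|_1\ge c_t\|\mathbf g_{t_0}\|_1\ge3Kc_t/4 .$$
This proves (b). ∎

### D. Proof of Theorem 3

Let $\eta=\sqrt{108D/(Kn)}$. If $\eta>1/3$, the claimed bound is negative and there is nothing to prove. Otherwise, use Appendix B with this $\eta$, with $\nu=1$ and with $\vartheta=0$. Put $\epsilon=\eta/108$, and give every device the deposit
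$$f_k(t)=\min\{\epsilon,\ \epsilon n-N_{t-1}/K\}.$$
Then $N_t\le\epsilon Kn$ for all $t$. So the deposits are nonnegative and (8) always holds.

With $p'=p(1+\eta)$, Lemma 2(a) gives
$$N_t\ge(1-p')\min\{N_{t-1}+\epsilon K,\ \epsilon Kn\}.$$
Since $1/p'\le n$, induction yields $N_t\ge\epsilon K\sum_{j=1}^t(1-p')^j$. The uncollected deposits total at most $\epsilon K\bar A(t)$, so Lemma 2(c) gives $D\ge N_t-\epsilon K\bar A(t)$. Therefore
$$\liminf_{t\to\infty}\bar A(t)\ge\frac n{1+\eta}-1-\frac{108D}{\eta K}\ge n-1-2\eta n .$$
The claim follows because $2\sqrt{108}<32$. ∎

### E. Proof of Theorem 4

Let $\mathbf e(t)=\boldsymbol\theta(t)-\boldsymbol\theta^*$ and
$$\alpha_t=\frac\alpha K\|\mathbf X(t)-\mathbf X(t-1)\|_1\le\alpha W\le\frac1L .$$
Let $\mathbf G$ have columns $\nabla\ell_i(\boldsymbol\theta^*)$. Since $\mathbf G\boldsymbol\pi=\mathbf 0$, we have $\mathbf G\mathbf X(t)=\mathbf G\mathbf d(t)$. Integrating the Hessians from $\boldsymbol\theta^*$ to $\boldsymbol\theta(t)$, we can write (5) as
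$$\mathbf e(t+1)=(\mathbf I-\alpha_t\mathcal H_t)\mathbf e(t)-\frac\alpha K\mathbf G\big(\mathbf d(t)-\mathbf d(t-1)\big), \tag{15}$$
where $\mu\mathbf I\preceq\mathcal H_t\preceq L\mathbf I$.

(a) We use summation by parts, as is standard in the analysis of data orderings (see, e.g., [8]). Let $\tilde{\mathbf e}(t)=\mathbf e(t)+\frac\alpha K\mathbf G\mathbf d(t-1)$. Then
$$\tilde{\mathbf e}(t+1)=(\mathbf I-\alpha_t\mathcal H_t)\tilde{\mathbf e}(t)+\alpha_t\mathcal H_t\frac\alpha K\mathbf G\mathbf d(t-1),$$
and hence
$$\|\tilde{\mathbf e}(t+1)\|_2\le(1-\mu\alpha_t)\|\tilde{\mathbf e}(t)\|_2+\mu\alpha_t\,\frac L\mu\,\frac{\alpha GD}K .$$
The claim follows by iterating, since $\tilde{\mathbf e}(1)=\mathbf e(1)$, $\sum_{\tau\le t}\alpha_\tau=\alpha\|\mathbf X(t)\|_1/K$ and $\|\tilde{\mathbf e}-\mathbf e\|_2\le\alpha GD/K$.

(b) The entries of $\mathbf d(t)$ sum to zero. We can therefore choose signs $\sigma_i\in\{-1,1\}$, not all equal, with $\sum_i\sigma_id_i(t)=\|\mathbf d(t)\|_1$. Let $\ell_i(\theta)=\frac\mu2(\theta-\sigma_i)^2$. Then $0<G\le2\mu$ and $\mathbf G\mathbf d(t)=-\mu\|\mathbf d(t)\|_1$. Summing (15) gives
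$$e(t+1)+\mu\sum_{\tau\le t}\alpha_\tau e(\tau)=\frac{\alpha\mu}K\|\mathbf d(t)\|_1 .$$
Since $\mu\sum_{\tau\le t}\alpha_\tau\le\mu\alpha t\le1$, the left side is at most $2\max_{\tau\le t+1}|e(\tau)|$. Using $\mu\ge G/2$ completes the proof. ∎
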